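# Lower Complexity Bounds for a Large-Update Interior-Point Method for $\mathscr P_*(\kappa)$-HLCP with a Handicap-Free Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Mokrani, Chalekh and Djeffal state the iteration bound $O\big((p+1)n^{\nu}\log\frac n\varepsilon\big)$, $\nu=\frac{p+2}{2(p+1)}$, for a kernel-based large-update method for $\mathscr P_*(\kappa)$-HLCP. Neither this bound nor their default step size contains $\kappa$. We prove the bound for $\kappa\le (p+1)/4$ and show that this range has the right order. Put $\Gamma=\max\{1,\frac{1+4\kappa}{p+2}\}$. We construct problems on which every strictly feasible run with steps no longer than the default needs $\Omega\big((p+1)(\Gamma n)^{\nu}\log\frac n\varepsilon\big)$ iterations. Here the update parameter $\theta$ is fixed, $p$ is bounded away from zero, the threshold satisfies $1\le\tau\le\theta^2n/32$, and $n\ge C\log((1+4\kappa)n)\log\frac n\varepsilon$. The problems become monotone under a diagonal scaling of condition number at most $1+4\kappa$. On that class, a step size that does not use $\kappa$ attains the lower bound up to a constant. Finally, the largest $\kappa$ for which the default step always stays feasible is $(4+o(1))p^2$ as $p\to\infty$.

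**Keywords** $\mathscr P_*(\kappa)$-horizontal linear complementarity problem, interior-point methods, kernel function, handicap, lower bound.

**AMS 2010 subject classifications** 90C33, 90C51

## 1. Introduction

Given $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $(z,w)$ such that

$$-Mz+Nw=q,\qquad (z,w)\ge0,\qquad zw=0. \tag{1.1}$$

The pair $[M,N]$ belongs to the class $\mathscr P_*(\kappa)$ of Kojima et al. [4] if

$$-Mz+Nw=0\ \Rightarrow\ (1+4\kappa)\sum_{z_iw_i\ge0}z_iw_i+\sum_{z_iw_i<0}z_iw_i\ge0. \tag{1.2}$$

The least such $\kappa\ge0$ is called the handicap.

Kernel-based interior-point methods were developed by Peng et al. [8] and Bai et al. [1]. In 2009 and 2010, Wang and Bai [11] and Lesaja and Roos [5] analysed them for $\mathscr P_*(\kappa)$ problems. There the step of linear optimization is divided, and the iteration bound multiplied, by a factor of order $1+\kappa$. Potra and Liu [9] gave methods that do not need $\kappa$ as input, although their bounds contain it. In 2026, E.-Nagy and Végh [3] reduced the handicap by diagonal scaling. In the same year, Ma, Végh and Vladu [6] used weighted norms to obtain $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations per constant-factor reduction of the gap, for a different path-following method.

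As for lower bounds, Todd and Ye [10] proved a bound of order $n^{1/3}$ for long-step methods in linear optimization. Deza et al. [2] obtained $\sqrt n$, up to logarithms, for path following on redundant Klee–Minty cubes. We know of no published lower bound for kernel-based methods that involves $\kappa$.

In 2025, Mokrani, Chalekh and Djeffal [7] introduced the kernel function

$$\psi(x)=(x-1)^2+x\log x+\frac{x^{-p}-1}{p},\qquad p>0, \tag{1.3}$$

together with a default step $\alpha^*$ that does not depend on $\kappa$. They state the large-update bound

$$O\Big((p+1)\,n^{\nu}\log\frac n\varepsilon\Big),\qquad \nu=\frac{p+2}{2(p+1)}. \tag{1.4}$$

Their proof uses step-size lemmas of [1] that were proved for orthogonal primal and dual directions, so it does not cover $\kappa>0$. This paper determines how large a handicap can be ignored in this way. We write

$$K=1+4\kappa,\qquad \Gamma=\max\Big\{1,\frac K{p+2}\Big\}.$$

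For a fixed update parameter $\theta$ and a threshold $1\le\tau\le\theta^2n/32$, the results are as follows.

- The bound (1.4) holds for $\kappa\le(p+1)/4$. For every $\kappa$, the step $\alpha^*/\Gamma$ loses only a factor $\Gamma$, in place of the usual $1+\kappa$ (Theorem 4.1).
- If $p$ is bounded away from zero and $n\ge C\log(Kn)\log\frac n\varepsilon$, then steps in $(0,\alpha^*]$ cannot do better than (1.4) with $n^\nu$ replaced by $(\Gamma n)^\nu$ (Theorem 5.2). This is the main result. For $p\le n$ and fixed $\varepsilon$, such steps can therefore achieve (1.4) if and only if $\kappa=O(p+1)$.
- Our examples are monotone after a diagonal scaling of condition number at most $K$. On this class the lower bound is attained, simultaneously in $n$, $p$, $\kappa$ and $\varepsilon$, by a step that uses neither $\kappa$ nor the scaling (Theorem 4.1).
- The step $\alpha^*$ is always feasible if $K\le16(p+2)^2$, and the constant $16$ is asymptotically sharp as $p\to\infty$ (Theorems 4.2 and 5.1).

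Repeated folding, driven by many identical coordinates, is an idea from the Klee–Minty constructions of [2]. The weights in our upper bounds are in the spirit of [3, 6].

Section 2 describes the algorithm. Section 3 collects properties of the kernel function and of one step. Section 4 proves the upper bounds, and Section 5 constructs the examples. Section 6 concludes.

Operations on vectors are componentwise, and $e$ is the vector of ones. For weights $\omega\ge e$ we write $\|x\|_\omega^2=\sum_i\omega_ix_i^2$.

## 2. Preliminaries

### 2.1. The central path and scaled monotone pairs

The $\mu$-center of (1.1) is the strictly feasible point with $zw=\mu e$. For a strictly feasible point we put

$$v=\sqrt{zw/\mu},\qquad \Psi(v)=\sum_i\psi(v_i),\qquad \Psi_\omega(v)=\sum_i\omega_i\psi(v_i).$$

**Definition 2.1.** The pair $[M,N]$ belongs to $\mathscr S(\kappa)$ if there is $\omega\in[1,K]^n$ such that $-Mz+Nw=0$ implies $\sum_i\omega_iz_iw_i\ge0$.

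Clearly $\mathscr S(\kappa)\subseteq\mathscr P_*(\kappa)$. For $N=I$, the condition says that $\mathrm{diag}(\omega)M$ is positive semidefinite.

### 2.2. The search directions

Let $r(x)=-\psi'(x)=x^{-p-1}+1-2x-\log x$, and write $r$ also for the vector $r(v)$. The search direction solves

$$-M\Delta z+N\Delta w=0,\qquad d_z+d_w=r,\qquad d_z=\frac{v\Delta z}{z},\quad d_w=\frac{v\Delta w}{w}. \tag{2.1}$$

Note that $d_zd_w=\Delta z\Delta w/\mu$. If $d_z+d_w=0$, then (1.2) forces $d_z=d_w=0$, so (2.1) has a unique solution. We put

$$d=d_z-d_w,\qquad R=\|r\|,\qquad \xi=(2R+1)^{-1/(p+1)}.$$

The default step [7, (4.9)] and our safeguarded step are

$$\alpha^*=\frac1{2+(p+2)\xi^{-p-2}},\qquad \hat\alpha=\min\Big\{\alpha^*,\ \frac{2\xi}{\sqrt{p+2}\,\|d\|_\infty}\Big\}, \tag{2.2}$$

with $\hat\alpha=\alpha^*$ if $d=0$.

### 2.3. The generic interior-point algorithm

> **Input:** $0<\varepsilon<1$, $0<\theta<1$, $\tau\ge1$, $\mu=1$, and a strictly feasible $(z,w)$ with $\Psi(v)\le\tau$.
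>
> **While** $n\mu\ge\varepsilon$ **do**
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. **While** $\Psi(v)>\tau$: solve (2.1), choose $\alpha>0$, and set $(z,w):=(z,w)+\alpha(\Delta z,\Delta w)$.

We count inner iterations. The number of outer iterations is the least $J$ with $n(1-\theta)^J<\varepsilon$. For fixed $\theta$ and $n\ge2$ we have $J=\Theta(\log\frac n\varepsilon)$. We write $\lambda=\sqrt{1-\theta}$, and $\Psi_0$ for the value of $\Psi$ just after an update of $\mu$.

## 3. Properties of the kernel function and of one step

The usual analysis relies on the inequality $x\psi''+\psi'>0$. Here $x\psi''+\psi'=4x+\log x+px^{-p-1}$, which is negative for $p=0.01$ and $x=0.1$. We therefore use only the following facts.

**Lemma 3.1.** For every $p>0$, the function $\psi''$ is decreasing and larger than $2$, and

$$(x-1)^2\le\psi(x)\le r(x)^2/4,\qquad x>0, \tag{3.1}$$

$$x^{-p-1}-1\le r(x)\le\tfrac32x^{-p-1},\qquad 0<x\le1. \tag{3.2}$$

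Moreover, $\Psi_0\le4(n+\tau)/(1-\theta)$.

*Proof.* We have $\psi''(x)=2+1/x+(p+1)x^{-p-2}$ and $\psi(1)=\psi'(1)=0$, so (3.1) follows from strong convexity. For $0<x\le1$,

$$1-2x-\log x\ge-1,\qquad x(1-2x-\log x)\le\tfrac18+\exp(-1)<\tfrac12,$$

which gives (3.2).

An update replaces $v_i$ by $v_i/\lambda$. If $v_i/\lambda\le1$, then $\psi(v_i/\lambda)\le\psi(v_i)$. Otherwise $\psi(v_i/\lambda)\le2v_i^2/\lambda^2\le4(1+\psi(v_i))/\lambda^2$ by (3.1). Summing over $i$ gives the last claim. □

**Lemma 3.2.** In an inner iteration, let $0<\alpha\le\alpha^*$ and $\bar v=v+\alpha r/2$. Then $R>2$, and

$$\min\{v_i,1\}^2\ge\frac{p+2}{p+1}\,\xi^2,\qquad \frac{\xi^{p+2}}{2(p+2)}\le\alpha^*\le\frac{\xi^{p+2}}{p+2},\qquad \alpha^* R\le\frac{\xi}{2(p+2)}. \tag{3.3}$$

On $[\xi,\infty)$ we have $\alpha\psi''\le1$, and the map $x\mapsto x+\alpha r(x)/2$ is increasing. Each $\bar v_i$ lies between $v_i$ and $1$. The new point satisfies

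$$z_+w_+/\mu=\bar v^2-\alpha^2d^2/4. \tag{3.4}$$

*Proof.* By (3.1), $R^2\ge4\Psi>4$. By (3.2), $\min\{v_i,1\}\ge(R+1)^{-1/(p+1)}$. Hence

$$\frac{\min\{v_i,1\}^2}{\xi^2}\ge\Big(\frac53\Big)^{2/(p+1)}\ge1+\frac1{p+1}.$$

The rest of (3.3) follows from $\xi<1$ and $\xi^{p+1}R\le1/2$.

Since $\psi''(\xi)\le1/\alpha^*$, the map has derivative at least $1/2$ on $[\xi,\infty)$. It fixes $1$ and moves other points in the direction of $1$, which locates $\bar v_i$. Finally, $z_+w_+/\mu=(v+\alpha d_z)(v+\alpha d_w)$ with $d_z=(r+d)/2$ and $d_w=(r-d)/2$. □

**Lemma 3.3.** If $[M,N]\in\mathscr P_*(\kappa)$, then $\|d\|^2\le KR^2$. If $[M,N]\in\mathscr S(\kappa)$ and $K_0\ge1$, there are weights $1\le\omega_i\le\max\{1,K/K_0\}$, independent of the iterate, such that

$$\|d\|_\omega^2\le K_0\|r\|_\omega^2. \tag{3.5}$$

*Proof.* Put $h=d_zd_w$, so that $d^2=r^2-4h$ and $h\le r^2/4$. By (1.2), $-\sum_ih_i\le(K-1)R^2/4$, which gives the first claim.

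For the second, let $\omega'$ be the weights of Definition 2.1, and put $\omega_i=\max\{1,\omega_i'/K_0\}$. Then $\omega\le\omega'\le K_0\omega$, so

$$\|d\|_\omega^2\le\|d\|_{\omega'}^2\le\|r\|_{\omega'}^2\le K_0\|r\|_\omega^2.\qquad\square$$

## 4. Analysis of the interior-point algorithm

We split each step into the move from $v$ to $\bar v$, which does not depend on $[M,N]$, and the loss $\alpha^2d^2/4$ in (3.4).

**Lemma 4.1.** Suppose that (3.5) holds, $0<\alpha\le\hat\alpha$ and $\alpha K_0\le\xi^{p+2}$. Then the step is strictly feasible and

$$\Psi_\omega(v_+)\le\Psi_\omega(v)-\tfrac3{16}\,\alpha\|r\|_\omega^2 .$$

*Proof.* By (2.2), $\alpha^2d_i^2/4\le\xi^2/(p+2)$. So (3.3) and (3.4) show that the scaled products are at least $\xi^2$, for this step and every shorter one. Hence no variable vanishes along the step.

Taylor's theorem and $\alpha\psi''\le1$ give

$$\psi(\bar v_i)\le\psi(v_i)-\tfrac38\alpha r_i^2 .$$

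By (3.2), the derivative of $u\mapsto\psi(\sqrt u)$ is at least $-\frac34\xi^{-p-2}$ for $u\ge\xi^2$. Therefore

$$\psi(v_{+i})-\psi(\bar v_i)\le\tfrac3{16}\xi^{-p-2}\alpha^2d_i^2\le\frac{3\alpha d_i^2}{16K_0}.$$

We add the two estimates, sum with the weights $\omega_i$, and apply (3.5). □

**Theorem 4.1.** In each of the following cases all iterates are strictly feasible.

1. If $[M,N]\in\mathscr P_*(\kappa)$ and $\alpha=\alpha^*/\Gamma$, an outer iteration has at most $150(p+1)\Gamma\,\Psi_0^\nu$ inner iterations.
2. If $[M,N]\in\mathscr S(\kappa)$ and $\alpha=\hat\alpha$, it has at most $150(p+1)(\Gamma\Psi_0)^\nu$ inner iterations.

In particular, (1.4) holds for the step $\alpha^*$ if $\kappa\le(p+1)/4$, $\theta$ is fixed and $\tau=O(n)$.

*Proof.* In case 1, take $\omega=e$ and $K_0=\Gamma(p+2)\ge K$. By (3.3) and Lemma 3.3, $\alpha\|d\|\le\xi/(2\sqrt{K_0})$, so $\alpha\le\hat\alpha$. In case 2, take $K_0=p+2$ and the weights of Lemma 3.3, so that $\Psi\le\Psi_\omega\le\Gamma\Psi$. Lemma 4.1 applies in both cases.

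Write $R_\omega=\|r\|_\omega\ge R>2$. Then $2R+1\le\frac52R_\omega$, and (3.3) gives

$$\alpha^*\ge\frac{2R_\omega^{-2\nu}}{25(p+2)} .$$

In case 2 the same bound holds for $\hat\alpha$, because $\|d\|_\infty\le\sqrt{p+2}\,R_\omega$ and $\xi\ge\frac25R_\omega^{-1/(p+1)}$.

Since $R_\omega^2\ge\Psi_\omega$, each step decreases $\Psi_\omega$ by at least $\gamma\Psi_\omega^{1-\nu}$. Here $\gamma=1/(75\Gamma(p+2))$ in case 1 and $\gamma=1/(75(p+2))$ in case 2. By concavity, $\Psi_\omega^\nu$ decreases by at least $\gamma\nu$, which gives both counts. The last assertion follows from Lemma 3.1, since then $\Gamma=1$. □

The unmodified step remains well defined for much larger handicaps. The proof of Lemma 4.1 does not apply there, so we truncate the barrier.

**Theorem 4.2.** Let $K\le16(p+2)^2$ and $\alpha=\alpha^*$, and put

$$\beta=\frac{p+2}{p+1}-\frac K{16(p+2)^2}\ \ge\ \frac1{p+1}.$$

If $[M,N]\in\mathscr P_*(\kappa)$, all iterates are strictly feasible. If $[M,N]\in\mathscr S(\kappa)$, an outer iteration has at most $1100\max\{p+2,K/\beta\}\Psi_0^\nu$ inner iterations.

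*Proof.* By (3.3), (3.4) and Lemma 3.3, the scaled products are at least $\beta\xi^2$ along the whole step. This proves feasibility.

Now let $[M,N]\in\mathscr S(\kappa)$, and take the weights of Lemma 3.3 for $K_0=\beta(p+2)\ge1$. Consider a phase that starts with $\Psi=\Psi_1$ and ends as soon as $\Psi\le\max\{\tau,\Psi_1/2\}$. Put

$$B=\Psi_1^{1-\nu},\qquad \phi(x)=\min\{r(x),B/x\},\qquad \chi(x)=-\int_1^x\phi .$$

Then $\chi$ is convex and $0\le\chi\le\psi$. During the phase $R^2\ge2\Psi_1$, so $B\xi^p\le1$. With (3.2), this gives $|\phi(x)|\ge\frac23B\xi^p|r(x)|$ for $x\ge\xi$.

Since $\alpha\psi''\le1$, the number $r(\bar v_i)$ has the sign of $r_i$ and at least half its modulus. By convexity,

$$\chi(\bar v_i)-\chi(v_i)\le-\tfrac12\alpha r_i\phi(\bar v_i)\le-\tfrac16\alpha B\xi^pr_i^2 .$$

Since $\phi(x)\le B/x$, we also have

$$\chi(v_{+i})-\chi(\bar v_i)\le\frac B2\log\frac{\bar v_i^2}{v_{+i}^2}\le\frac{B\alpha^2d_i^2}{8\beta\xi^2}\le\frac{\alpha B\xi^pd_i^2}{8K_0}.$$

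By (3.5), (3.3) and $\xi^{p+1}R\ge2/5$, each step decreases $\sum_i\omega_i\chi(v_i)$ by at least

$$\frac{\alpha^*B\xi^pR^2}{24}\ge\frac B{300(p+2)}.$$

This sum starts at no more than $\max\{1,K/K_0\}\Psi_1$. So the phase has at most $300\max\{p+2,K/\beta\}\Psi_1^\nu$ steps. The value $\Psi_1$ is at least halved from one phase to the next, and $\nu\ge1/2$. Summing over the phases completes the proof. □

## 5. Worst-case examples

In our examples the $i$-th equation of (1.1) has the form

$$z_i-w_i=y_i,$$

where $y_i$ is an affine function of the variables with smaller index. We call $(z_i,w_i)$ a *cell* and $y_i$ its *input*. With $s_i=z_i+w_i$, we have

$$s_i^2=y_i^2+4z_iw_i. \tag{5.1}$$

A cell with input $0$ has $z_i=w_i$ and $d_i=0$ at every iterate.

### 5.1. Loss of feasibility

**Example 5.1.** Cells $1,\dots,n-1$ have input $0$, and

$$y_n=2\sqrt{\frac K{n-1}}\ \sum_{i<n}(z_i-1).$$

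For a solution of the homogeneous equations, (5.1) and the Cauchy–Schwarz inequality give $z_nw_n\ge-y_n^2/4\ge-K\sum_{i<n}z_iw_i$. So the pair is in $\mathscr S(\kappa)$.

**Theorem 5.1.** Fix $p>0$, $\theta\in(0,1)$ and $K>16\,C_p\,(p+2)^2$, where

$$C_p=\frac{p+3}{p+1}\,(4p+8)^{1/(p+1)}.$$

For all large $n$ and $\sqrt n\le\tau\le\theta^2n/32$, Example 5.1 has a strictly feasible starting point with $\Psi\le\tau$ from which the first default step leaves the nonnegative orthant.

*Proof.* Define $x\in(0,1)$ by $(p+1)r(x)^2=(n-1)r(1/\lambda)^2$. Start from $z_i=w_i=1$ for $i<n$ and $z_n=w_n=\lambda x$. Then $\Psi=O(n^{p/(2p+2)})\le\tau$ for large $n$.

After the first update, $v=(1/\lambda,\dots,1/\lambda,x)$ and $\Psi\ge(n-1)\theta^2/4>\tau$. From (2.1),

$$r(x)^2=\frac{R^2}{p+2},\qquad d_n^2=K(n-1)r(1/\lambda)^2=\frac{p+1}{p+2}KR^2 .$$

As $n\to\infty$ we have $x^{p+1}r(x)\to1$. Hence $(x/\xi)^2\to(4p+8)^{1/(p+1)}$, while $\alpha^*R/\xi\to1/(2p+4)$. By (3.3), $\bar v_n^2\le\frac{p+3}{p+2}x^2$. So (3.4) gives

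$$\limsup_{n\to\infty}\frac{z_{+n}w_{+n}}{\mu\xi^2}\le\frac{p+1}{p+2}\Big(C_p-\frac K{16(p+2)^2}\Big)<0 .\qquad\square$$

We have $C_p\le24$, and $C_p\to1$ as $p\to\infty$. Together with Theorem 4.2, this places the feasibility threshold at $\kappa=(4+o(1))p^2$.

A small case can be checked by hand. Take $p=1$, $\theta=3/4$, $\tau=\sqrt2$, the starting point $z=w=e$, and

$$M=\begin{pmatrix}1&0\\-250&1\end{pmatrix},\qquad N=I,\qquad q=\begin{pmatrix}0\\250\end{pmatrix}.$$

The first step has $1/\alpha^*\approx107.57$ and $\Delta z_2=31.5\,r(2)\approx-108.46$, so $z_2$ becomes negative.

### 5.2. The lower bound

Fix $\theta\in(0,1)$ and $p_0\in(0,1]$. The letters $c,C$ and all $O$-terms now stand for positive constants, or bounds, depending only on $\theta$ and $p_0$. We assume

$$p\ge p_0,\qquad 1\le\tau\le\frac{\theta^2n}{32},\qquad n\ge C_0\log(Kn)\log\frac n\varepsilon, \tag{5.2}$$

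where $C_0=C_0(\theta,p_0)$ is sufficiently large.

In the next example, half of the cells move a signal over a distance of order $\sqrt{Kn\mu}$ in each outer iteration. A chain of cells folds this motion into many oscillations. An oscillation made in $k$ steps costs a cell about $1/k$ in $\log(z_iw_i)$, while the barrier restores only $O(1/(p+2))$ per step. So an oscillation needs about $\sqrt{p+2}$ steps on average.

**Example 5.2.** Let $m=\lceil n/2\rceil$. Cells $1,\dots,m$ have input $0$, and we call them *drivers*. If $K\le p+2$, all other cells also have input $0$. Otherwise put

$$L=\sqrt{2Km},\qquad \eta_0=\Big(\frac{\sqrt{p+2}}L\Big)^{1/(p+1)}\le1,\qquad \varrho=2^{1-p_0/4},$$

$$\eta_i=\varrho^i\eta_0,\qquad a_0=8\eta_0,\qquad a_i=2a_{i-1}+3\eta_i .$$

Let $D$ be the largest index with $a_D\le\theta L/8$. Since $\varrho<2$, we have $2^i\eta_0\le a_i\le C2^i\eta_0$. Hence

$$cL/\eta_0\le2^D\le L/\eta_0\le L^2 . \tag{5.3}$$

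Put $X_0=\frac Lm\sum_{i\le m}z_i$. For $j=1,\dots,J$ we add a block of $D+2$ cells:

- A *gate* has input $X_{j-1}-(1+\theta/4)L\lambda^j$. We call its $z$-variable $\zeta_j$ and put $X_j=X_{j-1}-\zeta_j$.
- *Folds* numbered $D,D-1,\dots,0$ have inputs
$$y_{j,D}=\sqrt2\,\big(\zeta_j-\theta L\lambda^j/8\big),\qquad y_{j,i-1}=s_{j,i}-(a_i-a_{i-1})\lambda^j .$$

By (5.2) and (5.3), the blocks use at most $n-m$ cells. Any remaining cells have input $0$. In both cases the starting point is the $1$-center, found cell by cell from $z_i-w_i=y_i$ and $z_iw_i=1$.

**Lemma 5.1.** The pair of Example 5.2 belongs to $\mathscr S(\kappa)$.

*Proof.* This is clear if $K\le p+2$. Otherwise, consider a solution of the homogeneous equations. For gate $j$ we have $X_{j-1}=\zeta_j-w$ and $X_j=-w$, so

$$2\zeta_jw=\zeta_j^2+X_j^2-X_{j-1}^2 .$$

Summing (5.1) over the folds of block $j$ gives $4\sum zw=s_{j,0}^2-2\zeta_j^2\ge-2\zeta_j^2$. So the products in block $j$ sum to at least $(X_j^2-X_{j-1}^2)/2$. The products in all blocks then sum to at least $-X_0^2/2\ge-K\sum_{i\le m}z_iw_i$. We take weight $K$ on the drivers and weight $1$ elsewhere. □

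Now consider any strictly feasible run with steps in $(0,\alpha^*]$. Suppose that outer iteration $j$ is completed, in $T$ steps. We divide all variables by $\sqrt\mu=\lambda^j$, so that $z_iw_i=v_i^2$. We join consecutive iterates by segments, and let a step of size $\alpha$ take time $\alpha$. All variables are then continuous functions of time, affine on each step. Let $x$ be the common value of $v_i$ on the drivers, and put $V=2/\lambda$.

**Lemma 5.2.** At all times $v_i\le x\le V$ for every $i$. The outer iteration contains a time interval $W$, of length at most $1$, on which $x$ decreases from $1+\theta/2$ to $1+\theta/4$. Moreover,

$$T\ge c\,(p+2)\,n^\nu . \tag{5.4}$$

*Proof.* The inequalities $v_i\le x$ and $x\ge1$ hold at the start and are preserved by updates of $\mu$. By Lemma 3.2 they are also preserved along each step, since $v_{+i}\le\bar v_i$ with equality for the drivers.

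Just before each update, $m(x-1)^2\le\tau$, so $x\le1+\theta/4$. The same holds at the end of outer iteration $j$. Just after each update, $1+\theta/2\le1/\lambda\le x\le V$. Since $x$ decreases during an outer iteration, $W$ exists.

A step that meets the interior of $W$ starts with $\theta/2\le|r(x)|\le3V$, and $x$ moves at speed $|r(x)|/2$. So the length of $W$ lies between $\theta/(6V)$ and $1$. Such a step has $2R\ge\theta\sqrt m$, so $\alpha^*\le(\theta^2m)^{-\nu}/(p+2)$. This gives (5.4). □

Fix one cell and omit its index. Put $u=v^2$ and $\sigma=\frac12\log(z/w)$, so that $y=2v\sinh\sigma$. On a step that starts with the value $v^\circ$, define the *gain rate* and the *loss rate* by

$$g=\frac{\max\{r(v^\circ),0\}}{v^\circ},\qquad \ell=g-\frac{d}{dt}\log u .$$

**Lemma 5.3.**

1. The integral of $g$ over one step is at most $1/(2p+4)$, and $g\le2v^{-p-2}$ at all times.
2. We have $\ell\ge0$. If an interval $I$ meets $k$ steps and $\sigma$ changes on $I$ by at least $\delta\in(0,1]$, then $\int_I\ell\ge\delta^2/(3k)$.

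*Proof.* At the start of a step, (2.1) gives $\dot z/z+\dot w/w=r(v^\circ)/v^\circ\le g$. Both terms are nonincreasing along the step. So $\dot z/z+\dot w/w\le g$ throughout, and $\ell\ge0$.

Let $[t',t'']$ lie within one step, and let $A$ and $A'$ be the increments of $\log z$ and $\log w$ on it. The last inequality at time $t'$ gives $(t''-t')g\ge(\exp A-1)+(\exp A'-1)$. Hence

$$\int_{t'}^{t''}\ell\ \ge\ (\exp A-1-A)+(\exp A'-1-A')\ \ge\ \tfrac13\min\big\{1,(\sigma(t'')-\sigma(t'))^2\big\}.$$

Here we used $\exp A-1-A\ge\frac13\min\{1,A^2\}$ and $|A-A'|/2\le\max\{|A|,|A'|\}$. Summing over the steps and applying the Cauchy–Schwarz inequality proves part 2.

By (3.3), the integral of $g$ over a step is at most $\alpha^*R/\xi\le1/(2p+4)$. Thus $v^{p+2}\le\exp(1/4)(v^\circ)^{p+2}$ along the step. Now (3.2) gives $g\le\frac32(v^\circ)^{-p-2}\le2v^{-p-2}$. □

From here until Theorem 5.2, let $K>p+2$, and write $y_i,v_i,s_i$ for the quantities of fold $i$ in block $j$.

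A *crossing* of fold $i$ is a subinterval of $W$ with $y_i=a_i$ at one end, $y_i=-a_i$ at the other, and $|y_i|<a_i$ inside. It is *good* if it contains a time at which $|y_i|\le\eta_i$ and $v_i\le\eta_i$, and *bad* otherwise. Since $y_i$ is affine on each step, a step meets the interior of at most one crossing of fold $i$.

**Lemma 5.4.** The number $b_i$ of bad crossings of fold $i$ is zero if $\eta_i\ge V$. In all cases,

$$b_i^2\,\eta_i^2\le108\,T\,\big(V^2+2\eta_i^{-p}\big).$$

*Proof.* The first claim follows from $v_i\le V$. For the second, omit the index $i$. We have $\dot u=ug-u\ell$, and $ug\le2\eta^{-p}$ whenever $v>\eta$. Integrating the derivative of $\max\{u,\eta^2\}$ over $W$ gives

$$\int_{W\cap\{v>\eta\}}u\,\ell\ \le\ V^2+2\eta^{-p}. \tag{5.5}$$

Take a bad crossing whose interior meets $k$ steps. It contains an interval $I=[t',t'']$ with $|y(t')|=\eta$, $y(t'')=0$ and $|y|\le\eta$ throughout. On $I$ we have $v>\eta$. Put $v'=v(t')$.

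If $v$ falls to $v'/2$ on $I$, then $\int_Iu\ell\ge\frac34\eta^2$. Otherwise $u\ge v'^2/4$ on $I$, and $\sigma$ changes by $\operatorname{arsinh}(\eta/(2v'))\ge\eta/(3v')$, so Lemma 5.3 applies. In both cases

$$\int_Iu\,\ell\ge\frac{\eta^2}{108\,k}.$$

The numbers $k$ of the $b$ bad crossings sum to at most $T$, so their reciprocals sum to at least $b^2/T$. The claim now follows from (5.5). □

The definition of $\eta_0$ gives three expressions for the same number:

$$T_0:=L^2\eta_0^{\,p}=\frac{\sqrt{p+2}\;L}{\eta_0}=(p+2)\Big(\frac{L^2}{p+2}\Big)^{\nu}\ \ge\ (p+2)(\Gamma n)^\nu . \tag{5.6}$$

**Lemma 5.5.** Either $T\ge cT_0$, or fold $0$ has at least $cL/\eta_0$ good crossings.

*Proof.* We first show that fold $D$ has a crossing. On $W$ we have $X_{k-1}\le X_0=Lx\le L/\lambda$ for every $k$. For $k<j$, the input of gate $k$ is therefore at most $-\theta L\lambda^{k-j}/4$, and so

$$\zeta_k\le\frac{4V^2\lambda^{j-k}}{\theta L}.$$

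Summing over $k<j$ gives $X_{j-1}=Lx+O(1)$. Every cell satisfies $z-\max\{y,0\}=\min\{z,w\}\le V$. Thus $\zeta_j=L(x-1-\theta/4)+O(1)$ on $W$. Up to $O(1)$, the input $y_D$ moves from $\sqrt2\,\theta L/8$ to $-\sqrt2\,\theta L/8$. Since $a_D\le\theta L/8$ and $L\ge\sqrt n$ is large, there is a crossing.

Now take a good crossing of fold $i\ge1$. At both ends $s_i\ge a_i$, so $y_{i-1}\ge a_{i-1}$. At some inner time (5.1) gives $s_i\le3\eta_i$, so $y_{i-1}\le-a_{i-1}$. Hence it contains two crossings of fold $i-1$. By induction, fold $0$ has at least

$$2^D-\sum_{i=0}^D2^ib_i$$

good crossings.

If $\eta_i<V$, then $V^2\le V^3\eta_i^{-p_0}$. Since $\eta_0\le1$ and $p\ge p_0$, both $\eta_i^{-p_0}$ and $\eta_i^{-p}$ are at most $\eta_0^{-p}\varrho^{-ip_0}$. So Lemma 5.4 gives, for all $i$,

$$b_i\le C\sqrt T\,\eta_0^{-1-p/2}\,\varrho^{-i(1+p_0/2)} .$$

Because $\varrho^{1+p_0/2}\ge2^{1+p_0/8}$, we can sum a geometric series and obtain

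$$\sum_i2^ib_i\le C\sqrt{T/T_0}\;\frac L{\eta_0}.$$

Comparison with (5.3) completes the proof. □

**Theorem 5.2.** Assume (5.2). Example 5.2 belongs to $\mathscr S(\kappa)\subseteq\mathscr P_*(\kappa)$ and starts on the central path. Every strictly feasible run on it, with step sizes chosen in any way from $(0,\alpha^*]$, has at least

$$c\,(p+1)\,(\Gamma n)^{\nu}\log\frac n\varepsilon$$

inner iterations, where $c=c(\theta,p_0)>0$.

*Proof.* Membership is Lemma 5.1. We may assume that the run is finite. Since $J\ge c\log\frac n\varepsilon$, it suffices to prove $T\ge c(p+2)(\Gamma n)^\nu$ for each outer iteration. For $K\le p+2$ this is (5.4). For $K>p+2$, Lemma 5.5 and (5.6) let us assume that fold $0$ has at least $cL/\eta_0$ good crossings. The rest of the proof concerns this cell.

At the end of the outer iteration $\psi(v)\le n$. Since $\psi(v)\ge(v^{-p}-1)/p-1$, we get $v^{-p}\le(1+p)(n+1)$, and so $\log(1/v)\le C\log n$. By Lemma 5.3 and (5.4), the total loss over the outer iteration satisfies

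$$\int\ell\ \le\ \frac T{2p+4}+2\log V+C\log n\ \le\ \frac{CT}{p+2}. \tag{5.7}$$

Let $I$ be a good crossing whose interior meets $k$ steps. We claim that

$$\frac k{p+2}+\int_I\ell\ \ge\ \frac1{\sqrt{p+2}} . \tag{5.8}$$

Suppose first that $|\sigma|\ge1$ at the right end of $I$. Since $\sigma$ vanishes inside $I$, Lemma 5.3 gives $\int_I\ell\ge1/(3k)$. Then (5.8) follows from the inequality of arithmetic and geometric means.

Otherwise, at the right end $8\eta_0=|y|\le2v\sinh1$, so $v\ge3\eta_0$. At an earlier time in $I$ we had $v\le\eta_0$. Thus $\log u$ has risen by more than $2$, and Lemma 5.3 gives $k\ge p+2$. So (5.8) holds again.

Summing (5.8) over the good crossings and using (5.7), we find

$$\frac{cL}{\eta_0\sqrt{p+2}}\le\frac{CT}{p+2}.$$

By (5.6), this says that $T\ge cT_0\ge c(p+2)(\Gamma n)^\nu$. □

**Corollary 5.1.** Fix $\theta$, $\varepsilon$ and $p_0$. Let $p\in[p_0,n]$, $\tau\in[1,\theta^2n/32]$ and $\kappa$ depend on $n$. Some rule with steps in $(0,\alpha^*]$ achieves (1.4) on all of $\mathscr P_*(\kappa)$ if and only if $\kappa=O(p+1)$.

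*Proof.* If $\Gamma$ is bounded, use Theorem 4.1. Otherwise, since the classes increase with $\kappa$, we may lower $\kappa$ so that $\Gamma$ becomes $\min\{\Gamma,n\}$. Then (5.2) holds for large $n$, and Theorem 5.2 exceeds (1.4) by at least the unbounded factor $c\min\{\Gamma,n\}^{1/2}$. □

Table 1 collects the worst-case bounds under (5.2).

| Problems | Step size | Iterations, divided by $\log\frac n\varepsilon$ |
|---|---|---|
| $\mathscr P_*(\kappa)$, $K\le p+2$ | $\alpha^*$ | $\Theta\big((p+1)n^\nu\big)$ |
| $\mathscr P_*(\kappa)$ | $\alpha^*/\Gamma$ | $O\big((p+1)\Gamma n^\nu\big)$ |
| $\mathscr S(\kappa)$, $K\le8(p+2)^2$ | $\alpha^*$ | $O\big((p+1)\Gamma n^\nu\big)$ |
| $\mathscr S(\kappa)$ | any strictly feasible steps in $(0,\alpha^*]$ | $\Omega\big((p+1)(\Gamma n)^\nu\big)$ |
| $\mathscr S(\kappa)$ | $\hat\alpha$ | $\Theta\big((p+1)(\Gamma n)^\nu\big)$ |

Table 1. Worst-case complexity of the large-update method.

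**Comments.**

- For the choice $p=\frac12\log n-1$ made in [7], steps in $(0,\alpha^*]$ can achieve $O(\sqrt n\log n\log\frac n\varepsilon)$ exactly when $\kappa=O(\log n)$, in the setting of Corollary 5.1.
- For the same $p$ and $\kappa\le n$, the last row of Table 1 reads $\Theta\big(\sqrt{n(\kappa+\log n)\log n}\big)$.
- In the range $p\ll\kappa\le4p^2$, the algorithm of [7] stays feasible and terminates on Example 5.2, yet it exceeds (1.4). So the bound fails well before the step becomes infeasible.

## 6. Conclusions and further research

We have located two thresholds for the handicap-free step of [7]. Its iteration bound holds up to a handicap of order $p$. Beyond that, under (5.2), no shortening of the step avoids the factor $\Gamma^\nu$, and this factor is exact on $\mathscr S(\kappa)$. The step itself stays feasible up to a handicap of $(4+o(1))p^2$.

Our lower bound does not cover steps longer than $\alpha^*$, which the ratio test used in the experiments of [7] allows. Between the two thresholds, we have proved termination with the unmodified step only on $\mathscr S(\kappa)$. For $K\le8(p+2)^2$, its worst-case slowdown on that class lies between the orders $\Gamma^\nu$ and $\Gamma$. It would be interesting to find the exact order, and to decide whether the method terminates on all of $\mathscr P_*(\kappa)$ in this range.
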